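\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}

\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\lw}{\mathsf{lw}}
\newcommand{\smfw}{\mathsf{smfw}_\ell}
\newcommand{\faqai}{\textsf{FAQ-AI}}

\title{Lifted Tree Decompositions for Functional Aggregate Queries\\ with Additive Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich showed that a functional aggregate query with additive inequalities (\faqai) can be answered over any commutative semiring in time $\tilde O(N^w+|Q|)$, where $w$ is its relaxed \#-submodular width. We improve this exponent when the terms of the inequalities are integers of polylogarithmic length. Inequalities on two variables may have arbitrary real terms.

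Our algorithm treats the partial sums of the inequalities as query variables. This leads to \emph{lifted} tree decompositions and to a lifted width that never exceeds the relaxed one. The improvement can be an unbounded factor: on a family of queries with $m$ relations, the exponent drops from $\Omega(m)$ to $O(m/\log^{1/4}m)$.

We then consider queries with $m$ finite relations and no free variables, in which each inequality involves at most $r$ relations, for a fixed $r\ge3$. Their relaxed width can be $\lceil m/2\rceil$. We achieve the exponent $\frac{2^{r-1}-1}{2^r-1}m+o(m)$ over idempotent semirings, and over all semirings when $r=3$. We prove unconditionally that this constant is optimal for semiring circuits. For $r\ge4$ and arbitrary semirings we obtain a larger constant, still below $1/2$.
\end{abstract}

\section{Introduction}

This article is about the exponent of the time needed to answer \faqai{} queries. Abo Khamis et al.~\cite{faqai} introduced these queries and evaluated them over \emph{relaxed} tree decompositions, in which the variables of each inequality must fit into two neighboring bags. Taking unions of neighboring bags gives an ordinary decomposition, so the relaxation saves at most a factor of two in the exponent.

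We allow an inequality to be spread over any number of bags, which exchange its partial sums. Once the inequality has been split into equations, a partial sum is determined by the variables on either side of it. Intuitively, a sum that takes few values is cheap to pass along, while a sum that takes many values makes the join of its two sides small. Our width parameter captures this trade-off.

\subsection{Motivating examples}

\begin{example}\label{ex:five}
We choose one item for each of five periods of a cyclic schedule, from lists of size $N$. Every three consecutive choices must respect a budget. With indices modulo $5$, the number of feasible schedules is
\[
Q_5()=\sum_{x_1,\dots,x_5}\ \prod_{i=1}^5R_i(x_i)\cdot
\mathbf 1_{\theta^i_{i-1}(x_{i-1})+\theta^i_i(x_i)+\theta^i_{i+1}(x_{i+1})\le0}.
\]
The relaxed widths of $Q_5$ equal $3$. For integer costs of polylogarithmic length, Example~\ref{ex:five2} gives time $\tilde O(N^{5/2})$ over every semiring. Example~\ref{ex:lower} shows that $5/2$ is optimal for semiring circuits.\qed
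\end{example}

\begin{example}
Take $m$ lists and one inequality for every triple of lists. The relaxed widths are $\lceil m/2\rceil$, the exponent of meeting in the middle. Under the same assumption on the costs, Theorem~\ref{thm:span} gives the exponent $3m/7+o(m)$, and $3/7$ is optimal for semiring circuits.\qed
\end{example}

\subsection{The \faqai{} problem}

All semirings are commutative, and their operations take constant time. A semiring is \emph{idempotent} if $a\oplus a=a$ for all $a$. A query consists of a nonempty set $\V$ of variables, a set $F\subseteq\V$ of free variables, and two multisets of nonempty subsets of $\V$: the \emph{skeleton} edges $\E_s$ and the \emph{ligaments} $\E_\ell$. Its answer is
\begin{equation}\label{eq:query}
Q(x_F)=\bigoplus_{x_{\V\setminus F}}\ \bigotimes_{K\in\E_s}R_K(x_K)\otimes
\bigotimes_{S\in\E_\ell}\mathbf 1_{\sum_{v\in S}\theta^S_v(x_v)\le0}.
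\end{equation}
The factors $R_K$ with $K$ in a subfamily $\E_f\subseteq\E_s$ are \emph{listed}: each is given by its at most $N$ nonzero entries. The edges in $\E_f$ cover $\V$, and we restrict all domains to the listed values. The other factors and the \emph{weights} $\theta^S_v(x_v)$ can be evaluated in constant time.

A \emph{solution} is an assignment to $\V$ that satisfies all inequalities and at which no factor vanishes. We write $|Q|$ for the number of distinct projections of solutions onto $F$. This is the number of nonzero output entries unless nonzero semiring elements can add or multiply to zero. The query is fixed, and $\tilde O$ hides polylogarithmic factors in $N$.

The weights are \emph{short} if they are integers of $\log^{O(1)}N$ bits. Our algorithm assumes short weights, whereas~\cite{faqai} permits arbitrary reals. For a ligament $\{u,v\}$ the assumption costs nothing: we sort the $O(N)$ numbers $\theta_u(x_u)$ and $-\theta_v(x_v)$ and compare their ranks.

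\subsection{Our contributions}

The main theorem of~\cite{faqai} has exponent $\#\smfw(Q)$ over an arbitrary semiring. Its Boolean counterpart has exponent $\smfw(Q)$. Section~\ref{sec:prelim} recalls both widths.

\paragraph{Answering \faqai{} in lifted width.}
We define widths $\#\lw(Q)\le\#\smfw(Q)$ and $\lw(Q)\le\smfw(Q)$. Every query with short weights can be answered in time $\tilde O(N^{\#\lw(Q)}+|Q|)$ over any semiring, and in time $\tilde O(N^{\lw(Q)}+|Q|)$ over an idempotent one (Theorem~\ref{thm:main}).

\paragraph{Lower bounds.}
Consider queries without free variables whose factors are all listed. We show that every semiring circuit for such a query gives rise to a lifted decomposition. As a result, the expression defining $\lw$, evaluated at an entropy function, is a lower bound on the exponent of circuit size (Theorem~\ref{thm:entropy}).

\paragraph{An unbounded improvement.}
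There are queries with $m$ unary relations and two-variable inequalities for which $\#\lw=O(m/\log^{1/4}m)$, while even $\smfw$ is at least $m/8$ (Theorem~\ref{thm:gap}). This improvement holds for real weights and every semiring.

\paragraph{Inequalities of bounded span.}
Suppose that there are no free variables, that all $m$ factors are listed, and that each ligament is covered by at most $r$ skeleton edges, where $r\ge3$ is fixed. We show that $\lw(Q)\le c_rm+o(m)$ however many ligaments there are, where
\[
c_r:=\frac{2^{r-1}-1}{2^r-1}.
\]
Some such queries need circuits of size $\Omega(N^{c_rm})$. The upper bound also holds for $\#\lw$ when $r=3$. For larger $r$ we prove it for $\#\lw$ with $\frac12-\frac1{r2^r+2}$ in place of $c_r$ (Theorem~\ref{thm:span}).

\subsection{Related work}

To our knowledge, the bound of~\cite{faqai} has remained the best one covering all \faqai{} queries and all semirings. It has been improved for subclasses. Closest to our approach, Abo Khamis, Chichirim, Kormpa and Olteanu~\cite{ij} reduce Boolean intersection joins to equality joins on new variables. For three queries with \faqai{} exponents $2$, $2$ and $3$, they obtain $3/2$, $5/3$ and $2$. On two-variable inequalities our lifting follows the same idea, and the new part is the analysis giving an unbounded gap. Wang and Yi~\cite{wy} evaluate conjunctive queries with comparisons between distant relations, in near-linear time in the input and output under an acyclicity condition. Deeds, Merkl and Suciu~\cite{dms} beat relaxed decompositions for some convolution sum-product queries, by techniques specific to that subclass. Approximate answers are studied in~\cite{approx}.

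For queries without inequalities, $\#\mathsf{subw}$ can exceed $\mathsf{subw}$ and is not always the best exponent for counting~\cite{bg}. We do not address that gap. Our partitioning procedure adapts \textsf{PANDA} and its reset lemma~\cite{panda}, together with the filters of \textsf{\#PANDA}~\cite{faqai}.

The lower bound in~\cite{faqai} assumes the $k$-SUM hypothesis, which has since been refuted for odd $k$~\cite{avw,cimy}. Our lower bounds need no hypothesis, but they apply only to semiring circuits. They use the parse trees of Jerrum and Snir~\cite{js} and extend the entropic lower bound of Fan, Koutris and Zhao~\cite{fkz} to inequalities. The number $c_r$ also occurs in coding theory, as the rate bound for parity checks of degree $r$ at erasure probability $1/2$~\cite{shok}.

\section{Preliminaries}\label{sec:prelim}

We write $U_p$ for a random subset of $U$ that contains each element independently with probability $p$. We abbreviate $U\cup\{i\}$ and $U\setminus\{i\}$ to $U+i$ and $U-i$.

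\subsection{Tree decompositions and relaxed widths}

A \emph{tree decomposition} $(T,\chi)$ of a hypergraph attaches a bag $\chi(t)\subseteq\V$ to each node of a tree $T$. Each edge must lie in a bag, and the bags containing any given variable must form a subtree. The decomposition is \emph{$F$-connex} if $F$ is the union of the bags of a connected, possibly empty, set of nodes. A \emph{relaxed} decomposition of $Q$ is a tree decomposition of $(\V,\E_s)$ in which each ligament lies in one bag or in the union of two adjacent bags.

A \emph{polymatroid} is a monotone set function with $h(\emptyset)=0$ and $h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)$. The width $\smfw(Q)$ is
\[
\max_h\ \min_{(T,\chi)}\ \max_t\ h(\chi(t)),
\]
where $(T,\chi)$ ranges over relaxed $F$-connex decompositions and $h$ over polymatroids on $\V$ with $h(K)\le1$ for all $K\in\E_f$. The width $\#\smfw(Q)\ge\smfw(Q)$ is defined in the same way, with submodularity required only when $X\cap Y$ lies in a member of $\E_f$.

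\begin{theorem}[\cite{faqai}]
Query~\eqref{eq:query} can be answered in time $\tilde O(N^{\#\smfw(Q)}+|Q|)$ over any semiring, and in time $\tilde O(N^{\smfw(Q)}+|Q|)$ over the Boolean semiring.
\end{theorem}

We bound these widths from below by an argument from~\cite{faqai}.

\begin{proposition}\label{prop:half}
Suppose that the skeleton edges are singletons and that every tree decomposition of $(\V,\E_s\cup\E_\ell)$ has a bag of size at least $k$. Then $\smfw(Q)\ge\lceil k/2\rceil$. If every two variables share a ligament, we may take $k=|\V|$.
\end{proposition}
\begin{proof}
Take $h(X)=|X|$. Subdividing each edge $st$ of a relaxed decomposition by the bag $\chi(s)\cup\chi(t)$ gives an ordinary decomposition, so some original bag has size at least $k/2$. For the last sentence, recall that every clique lies in a bag of any tree decomposition.
\end{proof}

\subsection{\textsf{InsideOut} and two inequalities}

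\begin{theorem}[\cite{yann,faq}]\label{thm:io}
Suppose that a query without inequalities has an $F$-connex tree decomposition, and that its factors are tables of at most $M$ rows, one for each bag. Then it can be answered in time $\tilde O(M+|Q|)$.
\end{theorem}

\emph{Shearer's inequality}~\cite{shearer} says that if $g$ is a polymatroid on $Y$ and a random set $Z\subseteq Y$ contains each element with probability at least $p$, then $\Ex g(Z)\ge p\,g(Y)$. To see this, order $Y$ and take expectations in $g(Z)\ge\sum_{y\in Z}(g(Y_{\le y})-g(Y_{<y}))$.

\emph{McDiarmid's inequality}~\cite{mcd} concerns a function $g$ of $n$ independent random variables that changes by at most $1$ when one variable changes. For $t\ge0$, each of the events $g\ge\Ex g+t$ and $g\le\Ex g-t$ has probability at most $e^{-2t^2/n}$.

\section{Lifted tree decompositions and lifted polymatroids}

\subsection{Connection to additive equations}

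We begin with a known scaling argument; see~\cite{hp,vww}.

\begin{lemma}\label{lem:eq}
An inequality $\sum_{v\in S}\theta_v(x_v)\le0$ with integer weights of absolute value below $2^b$ is a disjoint union of $O(b)$ equations $\sum_{v\in S}\theta'_v(x_v)=0$. The new weights have $O(b)$ bits, and each is obtained from the old one by $O(1)$ integer operations.
\end{lemma}
\begin{proof}
Let $k=|S|$ and $\sigma_j=\sum_v\lceil\theta_v(x_v)/2^j\rceil$ for $0\le j\le b$. Then $\sigma_j\le2\sigma_{j+1}\le\sigma_j+k$ and $\sigma_b\ge0$. So the indices $j$ with $\sigma_j\le0$ form an initial segment, which is nonempty exactly when the inequality holds. Distinguishing where the segment ends, we write the inequality as the disjoint union of the condition $\sigma_b=0$ and the conditions
\[
\sigma_j=c\ \wedge\ \sigma_{j+1}=c'\qquad(0\le j<b,\quad -k\le c\le0<c'\le k).
\]
Each of these is the single equation $(\sigma_j-c)+(k2^{b+1}+1)(\sigma_{j+1}-c')=0$. Its constant term can be absorbed into one of the functions $\theta'_v$.
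\end{proof}

Choosing one equation for each ligament splits an instance with short weights into $\tilde O(1)$ \emph{equational instances}. Their solution sets partition the original one.

\subsection{Lifted tree decompositions}

For each ligament $S$ and each $\emptyset\ne A\subsetneq S$ we introduce a variable $z^S_A$. Let $\W$ consist of $\V$ and all these variables. An assignment $x$ extends to $\W$ by $z^S_A=\sum_{v\in A}\theta^S_v(x_v)$. The symbols $z^S_\emptyset$ and $z^S_S$ stand for the constant $0$ and are omitted from sets of variables.

The \emph{closure} $\cl(X)$ of $X\subseteq\W$ is its least superset closed under the rules
\[
v\Rightarrow z^S_{\{v\}}\quad(v\in S),\qquad
z^S_A,\,z^S_{A'}\Rightarrow z^S_{A\cup A'}\quad(A\cap A'=\emptyset),\qquad
z^S_A\Rightarrow z^S_{S\setminus A}.
\]
Note that $\cl(\emptyset)=\emptyset$. For a solution $x$ of an equational instance, we can compute $x_{\cl(X)}$ from $x_X$ in time $\tilde O(1)$. The last rule uses the equation: $z^S_{S\setminus A}=-z^S_A$.

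\begin{definition}[Lifted tree decomposition]
A \emph{lifted decomposition} is a rooted tree decomposition $(T,\chi)$ of $(\V,\E_s)$ together with a \emph{home} for each pair $(S,v)$ with $v\in S\in\E_\ell$. The home is a node whose bag contains $v$. Let $A(S,t)$ be the set of $v\in S$ for which the home of $(S,v)$ lies in the subtree rooted at $t$. The \emph{lifted bag} of $t$ is
\[
\hat\chi(t):=\chi(t)\cup\{z^S_{A(S,u)} : S\in\E_\ell,\ u=t\text{ or $u$ is a child of }t\}.
\]
The decomposition is \emph{$F$-connex} if some connected, possibly empty, set $V'$ of nodes satisfies $\bigcup_{t\in V'}\chi(t)=F$ and $\hat\chi(t)\subseteq\cl(F)$ for all $t\in V'$.
\end{definition}

\subsection{Lifted polymatroids}

Call $Z\subseteq\W$ \emph{local} if $Z\subseteq\cl(K)$ for some $K\in\E_f$.

\begin{definition}[Lifted widths]
Let $\Lambda$ be the set of functions $h:2^{\W}\to\mathbb R_+$ such that $h(\emptyset)=0$, $h(K)\le1$ for all $K\in\E_f$, and
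\begin{align}
h(X)-h(Y)&\ge0&&\text{whenever }Y\subseteq\cl(X),\tag{Mon}\label{eq:mon}\\
h(X)+h(Y)-h(X\cup Y)-h(Z)&\ge0&&\text{whenever }Z\subseteq X\cap Y.\tag{Sub}\label{eq:sub}
\end{align}
Define $\Lambda^\#\supseteq\Lambda$ by requiring~\eqref{eq:sub} only for local $Z$. Let $w(h)$ be the minimum of $\max_th(\hat\chi(t))$ over all $F$-connex lifted decompositions, and put
\[
\lw(Q):=\max_{h\in\Lambda}w(h),\qquad \#\lw(Q):=\max_{h\in\Lambda^\#}w(h).
\]
\end{definition}

Every $h\in\Lambda^\#$ is monotone and subadditive, satisfies $h(\cl(X))=h(X)$, and is a polymatroid on each local set. The function $h_0$ that equals $1$ on all nonempty sets lies in $\Lambda$, so both widths are at least $1$.

\begin{proposition}\label{prop:compare}
For every query, $\lw(Q)\le\smfw(Q)$ and $\#\lw(Q)\le\#\smfw(Q)$.
\end{proposition}
\begin{proof}
Root a relaxed $F$-connex decomposition. If a ligament $S$ lies in one bag, put all its homes there; it then contributes nothing to the lifted bags. Otherwise $S\subseteq\chi(s)\cup\chi(t)$ for a node $t$ with parent $s$. Give the variables of $A=S\cap\chi(t)$ the home $t$ and the others the home $s$. Then $S$ contributes only $z^S_A$, and only to $\hat\chi(s)$ and $\hat\chi(t)$. Since $A\subseteq\chi(t)$ and $S\setminus A\subseteq\chi(s)$, this variable lies in the closure of both bags.

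Hence $\hat\chi(u)\subseteq\cl(\chi(u))$ for all nodes $u$. The lifted decomposition is therefore $F$-connex, and $h(\hat\chi(u))=h(\chi(u))$ for all $h\in\Lambda^\#$. Finally, the restriction to $2^{\V}$ of a member of $\Lambda$ is admissible in the definition of $\smfw$, and that of a member of $\Lambda^\#$ is admissible for $\#\smfw$.
\end{proof}

\begin{example}\label{ex:five2}
Proposition~\ref{prop:half} gives $\smfw(Q_5)\ge3$. We show that $\#\lw(Q_5)\le5/2$. Given $h\in\Lambda^\#$, choose $S$ and $v\in S$ maximizing $\gamma=h(\{z^S_{\{v\}}\})$.
\begin{itemize}
\item If $\gamma\ge1/2$, apply~\eqref{eq:sub} with $X=\cl(\{v\})$, $Y=\cl(S-v)$ and $Z=\{z^S_{\{v\}}\}$. This gives $h(S)\le3-\gamma\le5/2$. Use the relaxed decomposition with bags $S$ and $\V\setminus S$.
\item If $\gamma<1/2$, use the root $\{5\}$ with children $\{1,2\}$ and $\{3,4\}$. The lifted bags of the children cost at most $2$. That of the root lies in the closure of the four variables $5$, $z^{123}_{\{3\}}$, $z^{234}_{\{2\}}$ and $z^{451}_{\{1\}}$, so it costs at most $1+3\gamma<5/2$.
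\end{itemize}
The second decomposition is not relaxed, since $\{4,5,1\}$ is spread over three bags.\qed
\end{example}

\subsection{\faqai{} over an arbitrary semiring}

\begin{theorem}\label{thm:main}
Every \faqai{} query with short weights can be answered in time $\tilde O(N^{\#\lw(Q)}+|Q|)$ over any semiring, and in time $\tilde O(N^{\lw(Q)}+|Q|)$ over any idempotent semiring.
\end{theorem}

Fix an equational instance. A \emph{filter} on $Z\subseteq\W$ is a condition $x_Z\in P$, where $P$ is an explicit table. A \emph{piece} is the set of solutions passing $O(1)$ given filters, and it is represented by these filters. A table over $B\subseteq\W$ \emph{covers} a piece if it contains $x_B$ for every $x$ in the piece.

The next lemma follows the method of~\cite{panda}. We prove it in full because we must track both the closure rules and the sets on which the algorithm branches.

\begin{lemma}\label{lem:part}
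Let $w\ge1$, and let $\mathcal B$ be a nonempty family of nonempty subsets of $\W$ with $\min_{B\in\mathcal B}h(B)\le w$ for all $h\in\Lambda$. In time $\tilde O(N^w)$ we can partition the solutions into $\tilde O(1)$ pieces and cover each piece by a table of at most $N^w$ rows over some $B\in\mathcal B$. If the hypothesis holds for all $h\in\Lambda^\#$, all filters can be taken on local sets.
\end{lemma}
\begin{proof}
Put $M=N^w$. Regard the values $h(X)$ with $X\neq\emptyset$ as indeterminates, and set $h(\emptyset)=0$. An \emph{axiom} is the left-hand side of an instance of~\eqref{eq:mon} or~\eqref{eq:sub}; for the last assertion we allow only local $Z$. A \emph{term} is a form $h(X|Y):=h(X)-h(Y)$ with $Y\subseteq X$. It is \emph{unconditional} if $Y=\emptyset$. Terms and axioms that vanish identically are always discarded.

\emph{Invariants.} The algorithm maintains a piece and an identity of linear forms
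\begin{equation}\label{eq:identity}
\sum_{\delta\in\mathcal D}\delta=\sum_{B\in\mathcal T}h(B)+\sum_{\alpha\in\mathcal A}\alpha .
\end{equation}
Here $\mathcal D$ is a multiset of terms, $\mathcal A$ a multiset of axioms, and $\mathcal T$ a nonempty multiset of \emph{targets} from $\mathcal B$. Each term $\delta=h(X|Y)$ has a real bound $n_\delta\ge1$ and a \emph{guard}. Given a tuple over $Y$, the guard lists at most $n_\delta$ tuples over $X$ in time $\tilde O(n_\delta)$. For $x$ in the piece, the list for $x_Y$ includes $x_X$. The guard of an unconditional term is thus a covering table. We also maintain
\begin{equation}\label{eq:budget}
\prod_{\delta\in\mathcal D}n_\delta\le M^{|\mathcal T|},\qquad n_\delta\le M\text{ for unconditional }\delta .
\end{equation}

\emph{Initialization.} Maximize $\tau$ subject to $\tau\le h(B)$ for $B\in\mathcal B$, $h(K)\le1$ for $K\in\E_f$, and nonnegativity of the axioms. The optimum is at most $w$. Clearing denominators in a rational optimal dual solution gives~\eqref{eq:identity}, with $\mathcal D$ consisting of at most $w|\mathcal T|$ terms $h(K)$, $K\in\E_f$. Guard these by the supports of the factors, with bound $N$. Then~\eqref{eq:budget} holds.

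\emph{One step.} At $h_0$, the right side of~\eqref{eq:identity} is positive and all conditional terms vanish. So $\mathcal D$ contains an unconditional term $h(X)$, say with bound $n$. If $X\in\mathcal T$, output the piece and the guard. Otherwise, comparing coefficients of $h(X)$ shows that one of the following cases applies.
\begin{enumerate}
\item $\mathcal A$ contains an axiom $h(X)-h(Y)$ of type~\eqref{eq:mon}. Delete it and replace the term $h(X)$ by $h(Y)$, with bound $n$. Compute the new table row by row with the closure rules.

\item $\mathcal A$ contains an axiom $h(X)+h(Y)-h(X\cup Y)-h(Z)$ of type~\eqref{eq:sub}. Delete it and replace $h(X)$ by the terms $h(Z)$ and $h(X\cup Y|Y)$. Rank the $Z$-values in the table of $h(X)$ by nonincreasing frequency. Let $P_j$ hold the values with rank in $[2^j,2^{j+1})$; each occurs at most $n/2^j$ times. For each nonempty $P_j$, open a branch with the additional filter $x_Z\in P_j$. These branches partition the piece. In branch $j$, guard $h(Z)$ by $P_j$, with bound $2^j$. Guard $h(X\cup Y|Y)$, with bound $n/2^j$, by an index on the rows whose $Z$-value is in $P_j$. Given $x_Y$, it retrieves the rows matching $x_Z$ and joins them with $x_Y$.

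\item $\mathcal D$ contains a term $h(X'|X)$, with bound $n'$. Replace the two terms by $h(X')$. If $nn'\le M$, compute its table by calling the guard on each row of the table of $h(X)$, and use the bound $nn'$. If $nn'>M$, remove $h(X')$ by the reset below.
\end{enumerate}
Apart from the reset, these operations visibly preserve~\eqref{eq:identity} and~\eqref{eq:budget}.

\emph{Reset.} By~\eqref{eq:budget}, we have $|\mathcal T|\ge2$, and the bounds of the other terms have product below $M^{|\mathcal T|-1}$. It therefore suffices to remove the unguarded term while deleting at most one target and possibly some other terms. Call the unguarded term $h(U)$. If $U=\emptyset$, stop. If $U$ is a target, cancel $h(U)$ on both sides and stop. Otherwise compare coefficients again.
\begin{itemize}
\item If $h(U)-h(Y)\in\mathcal A$, delete it and continue with $h(Y)$.
\item If $h(U)+h(Y)-h(U\cup Y)-h(Z)\in\mathcal A$, replace it by the axiom $h(Y)-h(Z)$ and continue with $h(U\cup Y)$.
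\item If $h(U'|U)\in\mathcal D$, delete it and continue with $h(U')$.
\end{itemize}
Each move preserves~\eqref{eq:identity} and does not touch the data.

\emph{Running time.} Give weight $1$ to each term and each axiom~\eqref{eq:mon}, and weight $2$ to each axiom~\eqref{eq:sub}. Every step and every reset move lowers the total weight, which initially is independent of the data. So the recursion has constant depth and branching $O(\log N)$, and each step takes time $\tilde O(M)$. Filters arise only in Case~2, and no new axiom~\eqref{eq:sub} is ever created. This proves the assertion about locality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:eq}, it suffices to treat one equational instance. We first take an arbitrary semiring and $w=\#\lw(Q)$.

There are finitely many possible sets of lifted bags. Keep one $F$-connex lifted decomposition for each set that occurs. A \emph{selector} picks one nonempty lifted bag from each kept decomposition. By the definition of $w$, every selector satisfies the hypothesis of Lemma~\ref{lem:part} for $\Lambda^\#$. Apply the lemma to all selectors and take the common refinement of the partitions. It has $\tilde O(1)$ pieces.

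Fix a piece. For some kept decomposition, we have covering tables for all its nonempty lifted bags. Indeed, otherwise the bags without a table would yield a selector none of whose members has a table. Use this decomposition, and give each empty lifted bag the table containing the empty tuple. A filter on $Z\subseteq\cl(K)$ can be tested on the rows of $R_K$ by the closure rules. After deleting the rows that fail, the solutions of the instance are exactly the members of the piece.

Introduce a fresh variable $y_{S,t}$ for each ligament $S$ and node $t$. Read the table of $\hat\chi(t)$ as a table over $\chi(t)$ and the variables $y_{S,u}=z^S_{A(S,u)}$, where $u$ is $t$ or a child of $t$. Keep only the rows that satisfy
\begin{equation}\label{eq:conserve}
y_{S,t}=\sum_{v:\ (S,v)\text{ has home }t}\theta^S_v(x_v)+\sum_{u\text{ child of }t}y_{S,u}\qquad\text{for all }S\in\E_\ell .
\end{equation}
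Assign each skeleton factor to one bag containing its edge. Drop the rows at which an assigned factor vanishes, and annotate each remaining row with the product of the assigned factors.

In the join of these tables, \eqref{eq:conserve} forces every $y_{S,t}$ to be the true partial sum. At the root this sum is $z^S_S=0$, so all equations hold. Conversely, every member of the piece extends to a tuple of the join, because the tables cover the piece. The join is therefore in bijection with the piece, and its annotations are correct.

The tables form a query without inequalities with tree decomposition $T$. Declare free all variables in the tables of the connected set $V'$. On the join these are functions of $x_F$, so there are at most $|Q|$ output tuples. Theorem~\ref{thm:io} computes the contribution of the piece in time $\tilde O(N^w+|Q|)$. We add the contributions of all pieces.

For an idempotent semiring take $w=\lw(Q)$, use $\Lambda$, and do not apply the filters to the factors. The join built for a piece then corresponds to a set of solutions containing the piece. Every solution contributes at least once, and repetitions do not change the sum.
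\end{proof}

\subsection{Lower bounds for semiring circuits}

In this subsection $F=\emptyset$ and all factors are listed. Fix the supports and the weights, and replace each listed entry $R_K(x_K)$ by its own indeterminate. Each solution then has a monomial. A \emph{circuit} for the instance is built from the indeterminates and the constants $0,1$ with binary $\oplus$ and $\otimes$ gates. Its expansion must contain exactly the monomials of the solutions, with arbitrary positive coefficients. Its size counts all gates, including inputs.

A computation of this form that is correct over all semirings, or just over all idempotent ones, is a circuit in this sense. Both algorithms of Theorem~\ref{thm:main} produce circuits of size bounded by their running time. Call a solution \emph{tight} if it satisfies all inequalities with equality.

\begin{lemma}\label{lem:circuit}
Let $\Sigma$ be a nonempty set of tight solutions of an instance with a circuit of size $L$. There are a lifted decomposition and a set $\Sigma'\subseteq\Sigma$ of size $\Omega(|\Sigma|)$ whose projection onto each lifted bag has at most $L$ tuples. The tree is binary, its leaves are the skeleton edges, and all homes are leaves.
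\end{lemma}
\begin{proof}
A \emph{parse tree} unfolds the circuit from its output, keeping one input of each $\oplus$ gate and both inputs of each $\otimes$ gate. For each $x\in\Sigma$ fix a parse tree producing its monomial. Its nonconstant leaves correspond to the skeleton edges. Delete the subtrees containing only constants and suppress unary nodes. What remains is an ordered binary tree with leaves labeled by $\E_s$. There are $O(1)$ such trees. Let $T$ be the most frequent one and $\Sigma'$ the set of its solutions.

Put $v$ into the bags of the smallest subtree connecting the leaves that contain $v$. Choose one of these leaves as the home of each pair $(S,v)$. It suffices to show that if the parse trees of $x,x'\in\Sigma'$ use the same gate at a node $t$, then $x$ and $x'$ agree on $\hat\chi(t)$. This is clear for a leaf.

Let $t$ be internal and $u$ a child of $t$. In the parse tree of $x$, replace the subtree at the input leading to $u$ by the corresponding subtree for $x'$. The result is again a parse tree, so it produces the monomial of a solution $x''$. This solution agrees with $x'$ on the edges below $u$ and with $x$ on the other edges. Hence $x$ and $x'$ agree on all variables occurring in both groups of edges. Over the two children, this covers $\chi(t)$.

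Now let $A=A(S,u)$. Since $x''$ is a solution and $x$ is tight,
\[
0\ge\sum_{v\in A}\theta^S_v(x'_v)+\sum_{v\in S\setminus A}\theta^S_v(x_v)
=\sum_{v\in A}\theta^S_v(x'_v)-\sum_{v\in A}\theta^S_v(x_v).
\]
Exchanging $x$ and $x'$ gives equality. Thus the partial sums agree at both children, and hence at $t$.
\end{proof}

\begin{theorem}\label{thm:entropy}
Let $Q$ have no free variables and only listed factors. Let $\xi$ be a nonconstant random assignment with finite support and rational probabilities. Suppose that, for some integer weights, every value of $\xi$ makes all ligament sums zero. For $X\subseteq\W$ let $H(X)$ be the entropy of $\xi_X$, and put $h=H/\max_{K\in\E_s}H(K)$, which is a member of $\Lambda$. For infinitely many $N$, some instance with $O(\log N)$-bit weights requires circuits of size $N^{w(h)}/\log^{O(1)}N$.
\end{theorem}
\begin{proof}
Let $n$ be a multiple of the denominators of the probabilities. Let $\Sigma$ consist of the sequences $(x^1,\dots,x^n)$ whose empirical distribution is that of $\xi$. View such a sequence as an assignment giving $v$ the value $(x^1_v,\dots,x^n_v)$, and take the projections of $\Sigma$ as supports. Use the weights $\sum_jc^j\theta^S_v(x^j_v)$, where the integer constant $c$ is so large that each new partial sum determines the $n$ old ones. All members of $\Sigma$ are tight.

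By the standard estimate for type classes~\cite{ct}, the projection of $\Sigma$ onto $X\subseteq\W$ has size between $2^{nH(X)}/n^{O(1)}$ and $2^{nH(X)}$. So we may take $N=\lceil2^{n\max_KH(K)}\rceil$. Permuting the $n$ positions acts transitively on $\Sigma$, so all fibers of a projection have equal size. A constant fraction of $\Sigma$ therefore retains a constant fraction of every projection. Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

The upper and lower bounds thus use the same function $w(h)$ and differ only in the range of $h$. Linear codes give explicit lower bounds.

\begin{proposition}\label{prop:code}
Let $F=\emptyset$, and let the skeleton consist of the listed edges $\{1\},\dots,\{m\}$, where $m\ge2$. Let $\rho>0$ be rational, and suppose that every set $A$ of at most $m/2$ variables meets at least $|A|/\rho$ ligaments. For infinitely many $N$, some instance with $O(\log N)$-bit weights requires circuits of size $\Omega(N^{m-\rho|\E_\ell|})$.
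\end{proposition}
\begin{proof}
Write $\rho=l/k$. For a large prime $p$, give each factor the support $\mathbb F_p^k$, so that $N=p^k$. For each ligament impose $\sum_{v\in S}M^S_vx_v=0$, with $l\times k$ matrices $M^S_v$ over $\mathbb F_p$. At least $N^{m-\rho|\E_\ell|}$ vectors satisfy this system; call them codewords.

Treat the matrix entries as indeterminates, and fix $A$ with $|A|\le m/2$. A set of columns involving exactly the variables $A'\subseteq A$ has at most $k|A'|$ members, and it has indeterminate entries in at least $k|A'|$ rows. By Hall's theorem, some minor using all columns of $A$ is a nonzero polynomial. The product of these minors over all $A$ has degree independent of $p$, so it has a nonzero value when $p$ is large. Fix such matrices. Then no nonzero codeword is supported on at most $m/2$ variables.

Let $\theta^S_v(x_v)$ be the integer whose digits in base $mp$ are the coordinates of $M^S_vx_v$, read in $\{0,\dots,p-1\}$. Adding these numbers causes no carries. For a codeword, each digit of a ligament sum lies in $\{0,p,\dots,(m-1)p\}$. Hence a constant fraction $\Sigma$ of the codewords have the same ligament sums. Shift one function of each ligament by a constant to make these sums zero.

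Apply Lemma~\ref{lem:circuit}, and let $t$ be a lowest node with more than $m/2$ leaves below it. The variables split into three sets $A_1,A_2,A_3$ of size at most $m/2$: those below each child of $t$, and the rest. If $x,x'\in\Sigma'$ agree on $\hat\chi(t)$, their partial sums over each $S\cap A_j$ agree. So $x-x'$, set to zero outside $A_j$, is a codeword and must vanish. Thus $x=x'$, and $L\ge|\Sigma'|$.
\end{proof}

\begin{example}\label{ex:lower}
In $Q_5$, one variable meets three ligaments and two variables meet at least four. Taking $\rho=1/2$ gives the bound $\Omega(N^{5/2})$. For a single inequality on all $m$ variables, $\rho=\lfloor m/2\rfloor$ gives $\Omega(N^{\lceil m/2\rceil})$. This is an unconditional version, for circuits, of the $k$-SUM lower bound in~\cite{faqai}. Erickson~\cite{erickson} proved the same exponent for restricted linear decision trees.\qed
\end{example}

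\section{Applications to queries with many inequalities}

\subsection{An unbounded gap}

\begin{theorem}\label{thm:gap}
For every $m=2^d$ with $d\ge1$, there is a query $Q$ with $m$ listed unary factors, two-variable ligaments and no free variables such that
\[
\#\lw(Q)=O(m/\log^{1/4}m)\qquad\text{and}\qquad\#\smfw(Q)\ge\smfw(Q)\ge m/8 .
\]
\end{theorem}
\begin{proof}
Let $\V=\{0,1\}^d$ and $s=2\sqrt d$. The ligaments are the edges of the graph $G$ that joins distinct points at Hamming distance at most $s$.

\emph{The relaxed width.} Every tree decomposition of $G$ has a bag $X$ such that all components of $G-X$ have at most $m/2$ vertices. Suppose that $|X|<m/4$. Then some union $U$ of components has size between $m/4$ and $m/2$, and the union $U'$ of the other components has size above $m/4$. Let $g$ be the Hamming distance from a uniformly random point to $U$. Since $e^{-2}<1/4$, McDiarmid's inequality gives first $\Ex g<\sqrt d$ and then $\Pr[g\ge2\sqrt d]<1/4$. So an edge joins $U$ to $U'$, a contradiction. Proposition~\ref{prop:half} gives $\smfw(Q)\ge m/8$.

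\emph{The lifted width.} Fix $h\in\Lambda^\#$. For an edge $e=\{u,v\}$ put $\hat e=\{z^e_{\{u\}},z^e_{\{v\}}\}$. This set lies in both $\cl(\{u\})$ and $\cl(\{v\})$. For a subcube $U$ and one of its free coordinates $i$, let $E_i(U)$ be the union of the sets $\hat e$ over the edges inside $U$ whose ends differ at $i$. We bound $h(E_i(U))$ by conditioning on a small random set of variables, an idea familiar from correlation rounding~\cite{rt}.

\begin{claim}\label{clm:cut}
If $U$ has dimension $k\ge1$, then $h(E_i(U))\le2^{k+1}\sqrt{s/k}$ for some free coordinate $i$.
\end{claim}

If $s\ge k$, this follows from $h(E_i(U))\le h(U)\le2^k$. Otherwise put $p=\sqrt{s/k}$. For $v\in U$ and $P\subseteq U$, let $Z_v(P)$ be the union of the sets $\hat e$ over the edges from $v$ to $P$. All these sets lie in $\cl(\{v\})$, so $g_v(P):=h(Z_v(P))$ is a polymatroid bounded by $1$.

Take $P=U_p$ and $a_v(u)=g_v(P+u)-g_v(P-u)$. Submodularity gives $\sum_{u\in P}a_v(u)\le g_v(P)\le1$. Since $a_v(u)$ is independent of the event $u\in P$,
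\[
\sum_{u\in U}\Ex\,a_v(u)\le1/p .
\]
Let $X\supseteq\cl(P)$, and let $e=\{u,v\}$ be an edge inside $U$. Apply~\eqref{eq:sub} with $Y=Z_v(P+u)$ and the local set $Z=Z_v(P)\subseteq X\cap Y$. It gives $h(X\cup\hat e)\le h(X)+a_v(u)$. Starting from $\cl(P)$ and adding one edge at a time, we obtain
\[
h(E_i(U))\le|P|+\sum_{(u,v)}a_v(u),
\]
where the sum is over adjacent pairs in $U$ that differ at $i$. Choose $i$ uniformly among the $k$ free coordinates, independently of $P$. Each pair appears with probability at most $s/k$, so the right side has expectation at most $2^k(p+s/(kp))=2^{k+1}\sqrt{s/k}$. This proves the claim.

Split the cube recursively along the coordinates given by Claim~\ref{clm:cut}. In the resulting tree, the leaf $\{v\}$ has bag $\{v\}$ and is the home of all pairs $(e,v)$. Internal nodes have empty bags. An edge contributes to the lifted bag of a node only if it was cut at that node or at an ancestor. By subadditivity, each lifted bag costs at most
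\[
1+\sum_{k=1}^d2^{k+1}\sqrt{s/k}=O\bigl(2^d\sqrt{s/d}\bigr)=O(m/d^{1/4}).\qedhere
\]
\end{proof}

\subsection{Inequalities of bounded span}

The \emph{span} of a ligament is the least number of skeleton edges whose union contains it. The skeleton edges may be large and may overlap. Recall that $c_r=(2^{r-1}-1)/(2^r-1)$.

\begin{theorem}\label{thm:span}
Fix $r\ge3$. Let $Q$ have no free variables, $m$ skeleton edges, all listed, and any number of ligaments of span at most $r$. Then:
\begin{enumerate}
\item[(a)] $\lw(Q)\le c_rm+o(m)$;
\item[(b)] $\#\lw(Q)\le\frac37m+o(m)$ if $r=3$;
\item[(c)] $\#\lw(Q)\le\bigl(\frac12-\frac1{r2^r+2}\bigr)m+o(m)$.
\end{enumerate}
The error terms depend only on $m$ and $r$. Conversely, for every $m\ge r$ some such query has $\smfw(Q)\ge\lceil m/2\rceil$ and, for infinitely many $N$, requires circuits of size $\Omega(N^{c_rm})$ on an instance with short weights.
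\end{theorem}

Our decomposition will be a path through the skeleton edges, in an order given by the next lemma. For $B\subseteq[m]$ write $\bar B=[m]\setminus B$. Put $\Delta=2\sqrt{m\ln(m+1)}+2$.

\begin{lemma}\label{lem:order}
Let $f:2^{[m]}\to\mathbb R$ satisfy $0\le f(C+i)-f(C)\le1$ for all $C$ and $i$, and let $\phi(p)=\Ex f([m]_p)$. There is an ordering of $[m]$ such that every prefix $B$, with $q=|B|/m$, satisfies
\begin{equation}\label{eq:typical}
\bigl|\Ex f(B_s\cup\bar B_t)-\phi(qs+(1-q)t)\bigr|\le\Delta\qquad\text{for all }s,t\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Fix $q,s,t\in\{0,1/m,\dots,1\}$. The function $B\mapsto\Ex f(B_s\cup\bar B_t)$ changes by at most $1$ when one element changes sides. For $B=[m]_q$ its mean is $\phi(qs+(1-q)t)$. By McDiarmid's inequality, it deviates from this mean by more than $\Delta-2$ with probability at most $2(m+1)^{-8}$.

The most likely size of $[m]_q$ is $qm$, so conditioning on this size multiplies the bound by at most $m+1$. The conditioned set is distributed as a prefix of a uniformly random ordering. A union bound over the $(m+1)^3$ triples gives an ordering that works on the grid with error $\Delta-2$. Rounding $s$ and $t$ to the grid changes each of the two expectations by at most $1$.
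\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Let the skeleton edges be $K_1,\dots,K_m$, and put $K_C=\bigcup_{i\in C}K_i$. Fix $h\in\Lambda^\#$; for part (a), let $h\in\Lambda$. Apply Lemma~\ref{lem:order} to $f(C)=h(K_C)$ and number the edges in the resulting order. Put $D(p)=pm-\phi(p)$, so that $D\ge0$ and $D(0)=0$.

\emph{The decomposition.} For each ligament choose a map $o_S:S\to[m]$ that takes at most $r$ values and satisfies $v\in K_{o_S(v)}$. A \emph{link} $e$ is a pair $\{i,j\}\subseteq[m]$ or a ligament $S$. Its set $J_e$ of \emph{members} is $\{i,j\}$ or $o_S(S)$, respectively. If $J_e$ meets both $B$ and $\bar B$, define
\[
\partial_e(B)=\begin{cases}K_i\cap K_j&\text{if $e$ is the pair }\{i,j\},\\
\{z^S_A,\ z^S_{S\setminus A}\},\ \text{ where }A=o_S^{-1}(B),&\text{if $e$ is the ligament }S.\end{cases}
\]
Otherwise let $\partial_e(B)=\emptyset$. This set depends only on the unordered partition of $J_e$ induced by $B$, and
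\begin{equation}\label{eq:common}
\partial_e(B)\subseteq\cl(K_{J_e\cap B})\cap\cl(K_{J_e\setminus B}).
\end{equation}
Put $\partial(B)=\bigcup_e\partial_e(B)$. Take the path $1,\dots,m$ rooted at $m$, with bags $\chi(i)=K_{\{1,\dots,i\}}\cap K_{\{i,\dots,m\}}$ and homes $o_S(v)$. Then $\hat\chi(i)\subseteq\cl(K_i\cup\partial([i-1]))$, so $h(\hat\chi(i))\le1+h(\partial([i-1]))$.

It remains to bound $\lambda:=h(\partial(B))$ for a set $B$ satisfying~\eqref{eq:typical}. Both $\lambda$ and~\eqref{eq:typical} are invariant under complementing $B$, so assume $q=|B|/m\le1/2$. By~\eqref{eq:common} and~\eqref{eq:typical},
\begin{equation}\label{eq:first}
\lambda\le f(B)\le\phi(q)+\Delta=qm-D(q)+\Delta .
\end{equation}
All the claimed constants exceed $1/4$, so we may assume $q\ge1/4$. Then $\kappa:=q^r+(1-q)^r\le1/2$. The following claim says that a large $\lambda$ forces a large $D(q)$.

\begin{claim}\label{clm:deficit}
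In cases (a) and (b), $q^r\lambda\le(1-\kappa)D(q)+o(m)$.
\end{claim}

\emph{Proof of the claim in case (a).} Let $C=[m]_p$, and let $Z$ be the union of the sets $\partial_e(B)$ with $J_e\subseteq C$. By~\eqref{eq:common}, $Z$ lies in both $\cl(K_{C\cap B})$ and $\cl(K_{C\setminus B})$. So~\eqref{eq:sub} gives
\[
f(C)+h(Z)\le f(C\cap B)+f(C\setminus B).
\]
Each element of $\partial(B)$ lies in $Z$ with probability at least $p^r$, so $\Ex h(Z)\ge p^r\lambda$ by Shearer's inequality. Taking expectations and using~\eqref{eq:typical}, we get
\[
D(p)\ge p^r\lambda+D(pq)+D(p(1-q))-2\Delta\qquad(0\le p\le1).
\]
Starting from $D\ge0$, induction on $j$ yields
\[
D(p)\ge p^r\lambda\,(1+\kappa+\dots+\kappa^{j-1})-(2^{j+1}-2)\Delta .
\]
Take $p=q$ and $j=\lceil\frac14\log_2m\rceil$. Since $\lambda\le m$, both $\kappa^j\lambda$ and $2^j\Delta$ are $o(m)$, and the claim follows.

\emph{Local inequalities.} The set $Z$ above need not be local, so (b) and (c) require a different argument. For $i\notin C$, let $Z_i(C)$ be the union of the sets $\partial_e(\{i\})$ with $i\in J_e\subseteq C+i$. Put $\gamma_i(C)=h(Z_i(C))$; this is monotone in $C$ and at most $1$. By~\eqref{eq:common}, $Z_i(C)\subseteq\cl(K_i)\cap\cl(K_C)$, so this set is local. Now~\eqref{eq:sub} and Shearer's inequality on $Z_i(C)$ give
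\begin{equation}\label{eq:local}
f(C+i)\le f(C)+1-\gamma_i(C),\qquad \Ex\,\gamma_i(C_p)\ge p^{r-1}\gamma_i(C).
\end{equation}

\emph{Proof of the claim in case (b).} For $U\in\{B,\bar B\}$ let $u=|U|/m$ and $\alpha(U)=\sum_{i\in U}\gamma_i(\bar U)$. A link with at most three members that meets both sides has a member $i$ that is alone on its side $U$. For this link, $\partial_e(B)=\partial_e(\{i\})\subseteq Z_i(\bar U)$. Subadditivity gives $\lambda\le\alpha(B)+\alpha(\bar B)$.

For $p,\varepsilon\in[0,q]$ take independent sets $C=\bar U_{p/(1-u)}$ and $C'=U_{\varepsilon/u}$. Adding the elements of $C'$ one by one in~\eqref{eq:local} gives $f(C\cup C')\le f(C)+\sum_{i\in C'}(1-\gamma_i(C))$. Taking expectations, and using~\eqref{eq:typical} and~\eqref{eq:local}, we get
\[
D(p+\varepsilon)-D(p)\ge\frac{\varepsilon p^2}{u(1-u)^2}\,\alpha(U)-2\Delta .
\]
Let $j=\lceil m^{1/4}\rceil$ and $\varepsilon=q/j$, and sum over $p=0,\varepsilon,\dots,(j-1)\varepsilon$. We have $\sum_p\varepsilon p^2=q^3/3-O(1/j)$, $\alpha(U)\le m$ and $j\Delta=o(m)$. Hence
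\[
q^3\alpha(U)\le3u(1-u)^2D(q)+o(m).
\]
Add these inequalities for $U=B$ and $U=\bar B$. The claim follows because $3q(1-q)^2+3(1-q)q^2=1-\kappa$.

\emph{Parts (a) and (b).} Eliminating $D(q)$ between~\eqref{eq:first} and Claim~\ref{clm:deficit} gives
\[
\lambda\le\psi(q)\,m+o(m),\qquad\text{where }\ \psi(q)=q-\frac{q^{r+1}}{1-(1-q)^r}.
\]
The ratio $q^r/(1-(1-q)^r)=q^{r-1}/\sum_{i=0}^{r-1}(1-q)^i$ increases with $q$ and equals $1/(2^r-1)$ at $q=1/2$. Thus, for $q\le1/2$,
\[
\psi'(q)\ge1-\frac{(r+1)q^r}{1-(1-q)^r}\ge1-\frac{r+1}{2^r-1}\ge0 .
\]
So $\psi(q)\le\psi(1/2)=c_r$, and $c_3=3/7$.

\emph{Part (c).} Let $Z_i=Z_i([m]-i)$ and $\Gamma=\sum_ih(Z_i)$. The closure rules give $\partial(B)\subseteq\cl(\bigcup_{i\in U}Z_i)$ for both $U=B$ and $U=\bar B$. Hence $2\lambda\le\Gamma$. With $C^i=([m]-i)_p$, the inequalities~\eqref{eq:local} give
\[
0\le\phi'(p)=\sum_i\Ex\bigl[f(C^i+i)-f(C^i)\bigr]\le m-p^{r-1}\Gamma .
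\]
Integrating and using~\eqref{eq:first}, we get $\lambda\le\phi(1/2)+\Delta\le m/2-2\lambda/(r2^r)+\Delta$. This rearranges to (c).

\emph{The converse.} Take $m$ unary factors and one ligament for every set of $r$ variables. Proposition~\ref{prop:half} gives $\smfw(Q)\ge\lceil m/2\rceil$. A set of $qm\le m/2$ variables meets at least a $1-(1-q)^r$ fraction of the ligaments. By concavity this fraction is at least $2q(1-2^{-r})$. So Proposition~\ref{prop:code} applies with $\rho|\E_\ell|=m/(2(1-2^{-r}))=(1-c_r)m$.
\end{proof}

\section{Conclusion}

For short weights, passing partial sums along a tree decomposition gives an exponent that is never larger than the relaxed width and is sometimes smaller by an unbounded factor. Over idempotent semirings, it attains the optimal worst-case constant for circuits at every fixed span $r\ge3$.

Two questions remain open. The first is whether Theorem~\ref{thm:main} holds for real weights in ligaments with three or more variables, where Lemma~\ref{lem:eq} depends on the bit length. The second is whether $c_r$ can be achieved over arbitrary semirings for $r\ge4$. A cut can then leave two members of a ligament on each side, and the resulting partial sum is not local.

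We claim no improvement for the machine learning applications of~\cite{faqai}, whose inequalities may involve every relation. Example~\ref{ex:lower} shows that, for such an inequality over unary relations, the relaxed width is already optimal for circuits.

\end{document}
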